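# A note on the worst-case cost of consecutive inertial steps in the proximal point method

Claude

*Autonomous unpublished manuscript*

**Abstract** Mu and Peng showed that the *inertial proximal point method* (iPPM) for solvable maximal monotone inclusions converges for all extrapolation stepsizes in $[0,1]$ if plain and inertial steps alternate. We ask what happens when they alternate in blocks, $p$ plain steps being followed by $m$ inertial steps, with a fixed proximal parameter and a fixed stepsize $\alpha\in(1/3,1]$. For linear monotone operators we find the exact convergence threshold for $p$. It grows linearly in $m$ if $\alpha<1$ and quartically if $\alpha=1$. For general maximal monotone operators in unrestricted dimension, we prove that the threshold is $r^m$ up to factors depending only on $\alpha$, where $r=8\alpha^2/(6\alpha-1-\alpha^2)$. For $\alpha=1$ this is $2^m$. The counterexamples are Lipschitz continuous and strongly monotone, and already in $\mathbb R^3$ the threshold is at least of order $r^{m/2}$. Thus a schedule can use inertia in an arbitrarily small fraction of its steps, converge for every linear monotone operator, and still cycle for a nonlinear one.

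## 1. Introduction

Given a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$, we study the inclusion problem

$$\text{find } x^*\in\mathbb R^n \text{ with } 0\in T(x^*), \tag{1}$$

whose solution set $T^{-1}(0)$ is assumed to be nonempty. Fix $\lambda>0$ and write $J=(I+\lambda T)^{-1}$. The *proximal point method* (PPM, [12, 17]) is the iteration $x^{k+1}=J(x^k)$. Its inertial version (iPPM, [1, 2]) extrapolates before applying the resolvent:

$$x^{k+1}=J(\bar x^k),\qquad \bar x^k=x^k+\alpha_k(x^k-x^{k-1}). \tag{2}$$

We call a step *plain* if $\alpha_k=0$.

Alvarez and Attouch [2] proved that (2) converges if $\{\alpha_k\}$ is nonnegative, nondecreasing and bounded by a constant less than $1/3$. More general conditions, which also involve relaxation, are given in [3, 13]. Mu and Peng [15] found that the whole interval $[0,1]$ becomes admissible if every other step is plain. The even iterates are then *contractive*, meaning that their distance to each solution is nonincreasing. This idea was extended to averaged operators in [8] and to the proximal gradient method in [9]. Periodic long steps in gradient descent [6] are similar in spirit: safe steps compensate for unsafe ones.

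The result of [15] says that one plain step pays for one inertial step. How many plain steps pay for $m$ inertial steps in a row? For integers $p,m\ge1$ and $N=p+m$, we call (2) the *block iPPM* when

$$\alpha_k=\begin{cases}0,&\text{if } (k \bmod N)<p;\\ \alpha,&\text{otherwise.}\end{cases} \tag{3}$$

The alternating method is the case $p=m=1$. Throughout, $\alpha\in(1/3,1]$ is fixed. Criteria that allow arbitrary proximal parameters bounded away from zero cannot answer the question for large $m$, as we explain at the end of Section 2.

One might expect linear operators to decide the matter. A planar rotation attains the worst-case residual of the PPM [7], an affine operator gives the exact complexity lower bound for deterministic resolvent methods [16], and affine models are used to tune inertia in [8]. On the other hand, the heavy-ball method tuned on quadratics can cycle on other strongly convex functions [11], and such cycles can be sought systematically by interpolation [5].

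In this note, we first determine exactly when the block iPPM converges for all linear monotone operators. A number of plain steps polynomial in $m$ suffices. We then show that for general operators, in unrestricted dimension, the necessary and sufficient number is of order $r^m$, where

$$r=\frac{8\alpha^2}{6\alpha-1-\alpha^2}\in(1,2] \tag{4}$$

and the constants depend only on $\alpha$. The base $r$ tends to $1$ as $\alpha$ decreases to the bound of [2], and it equals $2$ at the endpoint $\alpha=1$ of [15]. The lower bound comes from a periodic orbit with two components, each of which makes up for a failure of monotonicity in the other. To our knowledge, neither the order $r^m$ nor the exponential gap between linear and nonlinear operators has been observed before.

## 2. Features of the block iPPM for linear operators

The *residuals* of (2) are $g^k=\bar x^{k-1}-x^k\in\lambda T(x^k)$ for $k\ge1$. We put $\rho=\sqrt r$ and $\beta=(1-\alpha)/(2\alpha)\in[0,1)$, so that

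$$1/\alpha=1+2\beta,\qquad 2/r=1+2\beta-\beta^2. \tag{5}$$

We identify $\mathbb R^2$ with $\mathbb C$ when convenient. The following standard facts follow from the firm nonexpansiveness of $J$, see [4, 17].

**Lemma 1** (Plain steps)
If $x^+=J(x)$ and $x^*\in T^{-1}(0)$, then $\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x^+-x\|^2$ and $\|J(x^+)-x^+\|\le\|x^+-x\|$.

Define polynomials by

$$Q_{-1}=1,\qquad Q_0=z,\qquad Q_{j+1}=z\big((1+\alpha)Q_j-\alpha Q_{j-1}\big). \tag{6}$$

If $T$ is linear, one period of the block iPPM applies the matrix $P(J)$, where $P(z)=z^{p-1}Q_m(z)$. If $\lambda T$ is multiplication by $\mathrm iy$ on $\mathbb C$, with $y$ real, then $J$ is multiplication by $z=1/(1+\mathrm iy)$, and

$$1-|z|^2=|1-z|^2=\operatorname{Re}(1-z)=t:=\frac{y^2}{1+y^2}. \tag{7}$$

**Example 1** (Two inertial steps in a row)
Let $\alpha=1$ and $m=2$. Then $P(z)=z^{p+1}(4z-3)$, and (7) gives $|P(z)|^2=(1-t)^{p+1}(1+8t)$. The method therefore diverges on slow rotations whenever $p\le6$, although $p=1$ is enough for $m=1$.

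To treat all $m$, let $s_i=1+\alpha+\dots+\alpha^i$ and

$$p_{\rm lin}=1+\Big(\sum_{i=0}^m s_i\Big)^2-2\sum_{i,j\ge0,\ i+j\le m}s_is_j. \tag{8}$$

**Theorem 1** (Threshold for linear operators)
The following statements hold for the block iPPM.

(i) If $p\ge p_{\rm lin}$, it converges to a solution for every linear monotone $T$ and every $x^0$.

(ii) If $p<p_{\rm lin}$, its iterates are unbounded for some linear strongly monotone $T$ on $\mathbb R^2$ and every $x^0\neq0$.

(iii) If $\alpha<1$, then $p_{\rm lin}=\frac{3\alpha-1}{(1-\alpha)^3}\,m+O(1)$ as $m\to\infty$. If $\alpha=1$, then $p_{\rm lin}=m(m-1)(m^2+5m+7)/6$.

*Proof*
Write $Q_j(w^2)=w^{j+1}q_j(w)$. Then $q_{-1}=1$, $wq_{-1}=q_0$, and $wq_j=(q_{j+1}+\alpha q_{j-1})/(1+\alpha)$ for $j\ge0$. Every zero of $q_m$ is thus an eigenvalue of a real tridiagonal matrix with positive off-diagonal entries. Such a matrix is similar to a symmetric one, so all zeros of $Q_m$ are real. Since $Q_m$ has degree $m+1$, with $Q_m(0)=0$ and $Q_m(1)=1$, there are real numbers $h_j$ such that $Q_m(z)=z\prod_{j=1}^m(1-h_j(1-z))$. For $z$ as in (7), we obtain

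$$|P(z)|^2=(1-t)^p\prod_{j=1}^m\big(1+h_j(h_j-2)t\big). \tag{9}$$

We claim that $\sum_jh_j(h_j-2)=p_{\rm lin}$. Expand $Q_j(1/(1+\tau))=1-A_j\tau+B_j\tau^2+O(\tau^3)$. Then $A_{-1}=B_{-1}=0$, $A_0=B_0=1$, and (6) gives

$$A_{j+1}-A_j=\alpha(A_j-A_{j-1})+1,\qquad B_{j+1}-B_j=\alpha(B_j-B_{j-1})+A_{j+1}.$$

Hence $A_m=\sum_{i=0}^ms_i$ and $B_m=\sum_{l=0}^ms_{m-l}A_l=\sum_{i+j\le m}s_is_j$. At $\tau=\mathrm iy$ we have $|Q_m|^2=1+(A_m^2-2B_m)y^2+O(y^4)$. Comparison with (9) for $p=1$ proves the claim.

(i) The factors in (9) are squared moduli, so they are nonnegative. For $p\ge p_{\rm lin}$ and $t>0$, it follows that

$$|P(z)|^2\le(1-t)^pe^{p_{\rm lin}t}\le\big((1-t)e^t\big)^p<1. \tag{10}$$

By the maximum principle, $|P(z)|<1$ at every $z\ne1$ in the disc $|z-1/2|\le1/2$. This disc contains the spectrum of $J$, and the eigenvalue $1$, if present, is semisimple because $J$ is nonexpansive. The iteration therefore keeps the spectral component of $x^0$ in $\ker T$ fixed and sends the remaining component to zero.

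(ii) By (9), $|P(z)|^2=1+(p_{\rm lin}-p)t+O(t^2)>1$ for small $y\neq0$. By continuity, the same inequality holds when $\lambda T$ is multiplication by $\varepsilon+\mathrm iy$ with $\varepsilon>0$ small.

(iii) For $\alpha=1$, substitute $A_m=\binom{m+2}{2}$ and $B_m=\binom{m+4}{4}$. For $\alpha<1$, let $\chi_{ij}=-1$ if $i+j\le m$ and $\chi_{ij}=1$ otherwise. Since $\sum_{j=0}^m\chi_{ij}=2i-m-1$,

$$(1-\alpha)^2(p_{\rm lin}-1)=\sum_{i,j=0}^m\chi_{ij}(1-\alpha^{i+1})(1-\alpha^{j+1})=-m+\frac{2\alpha m}{1-\alpha}+O(1).\qquad\square$$

The next example shows where the number $r$ comes from.

**Example 2** (A spiral with growth factor $\rho$)
By (5), the polynomial $X^2-(1+\beta)X+1/r$ has discriminant $(3\beta+1)(\beta-1)<0$. Let $1/\mu$ be one of its roots. Then $|\mu|=\rho$, $\operatorname{Re}\mu^{-1}=(1+\beta)/2$ and $\operatorname{Re}\mu^{-2}=\beta^2$. Using $1+\alpha=2\alpha(1+\beta)$, we find

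$$\frac{1+\alpha}{\mu}-\frac{\alpha}{\mu^2}=1+\mathrm i\omega,\qquad \omega:=\frac{1+\alpha}{2}\operatorname{Im}\mu^{-1}\ne0. \tag{11}$$

Let $z_0=1/(1+\mathrm i\omega)$. At $z=z_0$, the recursion (6) has characteristic roots $\mu$ and $\nu=\alpha z_0/\mu$, with $|\nu|<1$. Its characteristic polynomial takes the value $\alpha z_0(1-z_0)\ne0$ at $z_0$, so $z_0\neq\nu$. Hence $Q_m(z_0)=a_1\mu^m+a_2\nu^m$ with $a_1\ne0$. On this rotation, $m$ inertial steps amplify the squared distance to the solution by a factor of order $r^m$.

We record two consequences.

(i) Apply (10) at $z_0$, and recall that $p_{\rm lin}\to\infty$ as $m\to\infty$. This gives

$$\lim_{m\to\infty}\ \sup_{p\ge p_{\rm lin}}\rho^m|z_0|^{p-1}=0. \tag{12}$$

(ii) The proximal parameter cannot be allowed to vary freely. Let $T$ be multiplication by $\mathrm i\varepsilon\omega$, and use the parameter $1$ in plain steps and $1/\varepsilon$ in inertial steps. As $\varepsilon\to0$, the multiplier of one period tends to the $m$-th term of the recursion (6) at $z_0$, with both initial values replaced by $1$. Since $\nu\neq1$, this term grows like $\rho^m$. For large $m$, no value of $p$ therefore gives convergence for all proximal parameters bounded below by $1$.

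## 3. Convergence with exponentially many plain steps

We now return to general maximal monotone operators. In this section, both the stepsizes and the block lengths may vary. The following lemma bounds the effect of an inertial block in terms of the plain step just before it.

**Lemma 2** (Effect of consecutive inertial steps)
There is a constant $C_0$, depending only on $\alpha$, with the following property. Suppose that (2) holds with $\alpha_k\in[0,\alpha]$, and that $x^l=J(x^{l-1})$ is produced by a plain step. Then, for all $j\ge0$ and $x^*\in T^{-1}(0)$,

$$\|x^{l+j}-x^*\|^2+\sum_{i=1}^j\|g^{l+i}\|^2\le\|x^l-x^*\|^2+C_0r^j\|g^l\|^2. \tag{13}$$

*Proof*
We use a quadratic Lyapunov function of the kind studied in [11], namely $W(e,v)=\|e\|^2+r\|v+\beta e\|^2$. For any vectors $e,v,v'$ and $e'=e+v'$,

$$rW(e,v)-W(e',v')-\frac{2r}{\alpha}\langle e',\alpha v-v'\rangle=\|e'-r(v+\beta e)\|^2. \tag{14}$$

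Indeed, after substituting $e=e'-v'$, the difference of the two sides is

$$\big(r(1+2\beta-\beta^2)-2\big)\|e'\|^2+2r(1/\alpha-1-2\beta)\langle e',v'\rangle,$$

which vanishes by (5).

Put $\varepsilon=\|g^l\|$, $e_j=x^{l+j}-x^l$, $v_j=x^{l+j}-x^{l+j-1}$ and

$$M_j=\max\{W(e_j,0),W(e_j,v_j)\}^{1/2}.$$

Then $M_0=\rho\varepsilon$. We claim that $M_{j+1}\le\rho M_j+12\varepsilon$.

If $W(e_{j+1},0)>W(e_{j+1},v_{j+1})$, then $\langle e_{j+1},v_{j+1}\rangle<0$. In this case $\|e_{j+1}\|\le\|e_j\|$, and so $M_{j+1}\le M_j$.

Otherwise, apply (14) with $e=e_j$, $v=(\alpha_{l+j}/\alpha)v_j$ and $v'=v_{j+1}$, so that $\alpha v-v'=g^{l+j+1}$. Convexity gives $W(e,v)\le M_j^2$. Monotonicity of $T$ between $x^{l+j+1}$ and $x^l$ gives $\langle e_{j+1},g^{l+j+1}\rangle\ge-\varepsilon M_{j+1}$. Since $2r/\alpha\le12$, we obtain $M_{j+1}^2\le rM_j^2+12\varepsilon M_{j+1}$, and the claim follows.

As $\rho(\rho-1)\le1$, the claim yields $M_j\le13\rho^j\varepsilon/(\rho-1)$. Therefore

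$$\|v_j\|\le\|v_j+\beta e_j\|+\|e_j\|\le2M_j\le K\rho^j\varepsilon,\qquad K:=\frac{26}{\rho-1}. \tag{15}$$

Next, let $\psi_j=\langle x^{l+j}-x^*,v_j\rangle$ and $\Gamma=r/(r-1)\ge2$. Monotonicity between the iterates and $x^*$ gives $\psi_0\le0$ and

$$\psi_{j+1}\le\alpha_{l+j}\big(\psi_j+\langle v_{j+1},v_j\rangle\big)\le\max\{\psi_j,0\}+K^2r^{j+1}\varepsilon^2.$$

Thus $\psi_j\le K^2\Gamma r^j\varepsilon^2$, and

$$\|x^{l+j}-x^*\|^2-\|x^l-x^*\|^2=\sum_{i=1}^j\big(2\psi_i-\|v_i\|^2\big)\le2K^2\Gamma^2r^j\varepsilon^2.$$

Finally, $\|g^{l+i}\|\le2K\rho^i\varepsilon$ by (15), so the sum in (13) is at most $4K^2\Gamma r^j\varepsilon^2$. This proves (13) with $C_0=4K^2\Gamma^2$. $\square$

**Theorem 2** (Global convergence and convergence rate)
Let (2) be run from any $x^0$ in rounds $j=0,1,\dots$. Round $j$ starts from $x^{k_j}$ and consists of $p_j$ plain steps followed by $m_j$ steps with arbitrary $\alpha_k\in[0,\alpha]$. If $p_j\ge2C_0r^{m_j}$ for all $j$, then the following statements hold.

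(i) For $x^*\in T^{-1}(0)$ and $k_j\le k\le k_{j+1}$,

$$\|x^k-x^*\|^2\le\|x^{k_j}-x^*\|^2-\frac12\sum_{i=k_j+1}^k\|g^i\|^2. \tag{16}$$

In particular, $\{x^{k_j}\}$ is contractive.

(ii) The sequence $\{x^k\}$ converges to a point of $T^{-1}(0)$.

(iii) For $k\ge1$ and $x^*\in T^{-1}(0)$, we have $\min_{1\le i\le k}\|g^i\|^2\le2\|x^0-x^*\|^2/k$. This minimum is also $o(1/k)$.

*Proof*
(i) Let $l=k_j+p_j$. For $k\le l$, Lemma 1 gives (16) with $1$ in place of $1/2$. It also shows that the residual norms do not increase along the plain steps, so

$$C_0r^{m_j}\|g^l\|^2\le\frac{p_j}{2}\|g^l\|^2\le\frac12\sum_{i=k_j+1}^l\|g^i\|^2.$$

Combining these two facts with (13) proves (16) for $k>l$.

(ii) By (16), the iterates are bounded and $\sum_{i\ge1}\|g^i\|^2\le2\|x^0-x^*\|^2$. Since the graph of $T$ is closed, a cluster point of $\{x^{k_j}\}$ is a solution. Taking it as $x^*$ in (16) shows that $\{x^{k_j}\}$, and then the whole sequence, converges to it.

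(iii) The first assertion follows from the bound on $\sum_i\|g^i\|^2$. For the second, $k/2$ times the minimum is at most $\sum_{i>k/2}\|g^i\|^2$, which tends to zero. $\square$

The constant $C_0$ is far from optimal, and Theorem 2 does not recover the case $p=m=1$ of [15]. Its dependence on $m$, however, is exact.

## 4. Nonconvergence with fewer plain steps

We prescribe a periodic orbit first and then interpolate an operator through it, following the approach of [5, 18]. A *loop* is a sequence $y^0,\dots,y^N$ with $y^N=y^0$. Its residuals are

$$g^k=\begin{cases}y^{k-1}-y^k,&1\le k\le p;\\ (1+\alpha)y^{k-1}-\alpha y^{k-2}-y^k,&p<k\le N.\end{cases}$$

We add an index $*$ for the solution, with $y^*=g^*=0$. For distinct $k,l\in\{1,\dots,N,*\}$, define

$$\Delta_{kl}(y)=\langle y^k-y^l,\,g^k-g^l\rangle.$$

Our aim is a loop for which all these numbers are positive. The indices $p+1$, $p+2$ and $N$ will play special roles. The others form the sets

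$$\mathcal I_1=\{1,\dots,p\},\qquad \mathcal I_2=\{p+3,\dots,N-1,*\}.$$

The loop has two components. The first moves slowly to the origin during the plain steps and arrives with a step of unit length. The overshoot caused by inertia then starts the second component on the spiral of Example 2. At step $N$, the spiral is large enough to return the first component to its starting point.

**Lemma 3** (A slow loop)
Let $p\ge1$ and $m\ge5$. There is a loop $\zeta$ in $\mathbb R^p$ with $\|\zeta^0\|^2\le12p$, and there is a loop $\zeta$ in $\mathbb R$ with $|\zeta^0|=p$, each having the following properties.

(a) $\Delta_{kl}(\zeta)\ge0$ for $k,l\in\mathcal I_1\cup\mathcal I_2$. The inequality is strict if one index is in $\mathcal I_1\setminus\{p\}$ and the other is in $\mathcal I_2$.

(b) $\Delta_{kl}(\zeta)\ge1/400$ for $k\in\{p+1,p+2\}$ and $l\ne N$.

(c) $\Delta_{Nl}(\zeta)\ge-4\|\zeta^0\|^2$ for all $l\neq N$.

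*Proof*
We first find $\zeta^0,\dots,\zeta^p$ such that $\zeta^p=0$, the vector $u=\zeta^p-\zeta^{p-1}$ has unit length, and, for $k,l\in\mathcal I_1$ and $\theta\in[0,1]$,

$$\Delta_{kl}(\zeta)=0,\qquad \langle u,\zeta^k\rangle<0\ \text{ if }k<p,\qquad \langle g^k,\zeta^k-\theta u\rangle\ge0. \tag{17}$$

In $\mathbb R$, the choice $\zeta^k=p-k$ works.

For the other construction, let $f_a=\big(2^{-a}\binom ai\big)_{i=0}^{2p}$ for $0\le a\le2p$. Vandermonde's identity gives

$$\langle f_a,f_b\rangle=G(a,b):=2^{-a-b}\binom{a+b}{a}.$$

For $a,b\ge1$ we have $G(a-1,b)=\frac{2a}{a+b}G(a,b)$, and hence

$$\langle f_{a-1}-f_a,f_b\rangle=\frac{a-b}{a+b}\,G(a,b). \tag{18}$$

Now fix $b=2p$, let $\ell=\|f_{b-1}-f_b\|$, and put $\zeta^k=(f_{p+k}-f_b)/\ell$ for $0\le k\le p$. These vectors span a space of dimension at most $p$.

The right side of (18) is antisymmetric, which gives the first relation in (17). With $a=p+k$, it also gives

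$$\ell^2\langle u,\zeta^k\rangle=-\frac{b-a}{a+b}G(a,b)$$

and

$$\ell^2\langle g^k,\zeta^k-\theta u\rangle=(1+\theta)\frac{b-a}{a+b}G(a,b)-\theta\,\frac{b-1-a}{a+b-1}G(a,b-1).$$

The first expression is negative for $a<b$. The second is clearly nonnegative for $a=b$. For $a<b$ it is nonnegative because $0\le\frac{b-1-a}{a+b-1}\le\frac{b-a}{a+b}$ and $G(a,b-1)\le2G(a,b)$. This proves (17).

By (18), $\ell^2=G(b,b)/(2b-1)$. Also, $G(a-1,a-1)/G(a,a)=\frac{2a}{2a-1}\le\frac a{a-1}$ for $a\ge2$, so $G(p,p)\le2G(b,b)$. Consequently,

$$\|\zeta^0\|^2\le\frac{G(p,p)+G(b,b)}{\ell^2}\le12p.$$

In both cases, complete the loop by

$$\zeta^{p+1}=u/10,\qquad \zeta^{p+2}=u/20,\qquad \zeta^{p+3}=\dots=\zeta^{N-1}=0,\qquad \zeta^N=\zeta^0.$$

Then $g^N=-\zeta^0$. For $k\in\{p+1,p+2\}\cup\mathcal I_2$ we have $g^k=b_ku$, where

$$b_{p+1}=\alpha-\frac1{10},\qquad b_{p+2}=\frac{1+2\alpha}{20},\qquad b_{p+3}=\frac{1-\alpha}{20},\qquad b_{p+4}=-\frac{\alpha}{20},$$

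and the remaining $b_k$ are zero.

(a) The products vanish within $\mathcal I_1$ and within $\mathcal I_2$. Let $k\in\mathcal I_1$ and $l\in\mathcal I_2$. Since $(\zeta^p,g^p)=(0,-u)$, the first relation in (17) gives $\langle\zeta^k,g^k+u\rangle=0$. Thus $\Delta_{kl}(\zeta)=-(1+b_l)\langle u,\zeta^k\rangle$, which is positive for $k<p$ and zero for $k=p$.

(b) Write $\zeta^k=\theta u$, where $\theta\in\{1/10,1/20\}$. If $l\in\mathcal I_1$, then (17) and $b_k\ge1/20$ give

$$\Delta_{kl}(\zeta)=\theta b_k-b_k\langle u,\zeta^l\rangle+\langle g^l,\zeta^l-\theta u\rangle\ge1/400.$$

For the other indices $l\ne N$, both $\zeta^k-\zeta^l$ and $g^k-g^l$ are multiples of $u$. Because $\alpha>1/3$, their coefficients have the same sign and have modulus at least $1/20$.

(c) Taking $\theta=0$ in (17) gives $\|\zeta^k\|^2+\|g^k\|^2\le\|\zeta^{k-1}\|^2$ for $k\in\mathcal I_1$. In particular, $\|\zeta^0\|\ge1$. All points and residuals of the loop therefore have norm at most $\|\zeta^0\|$, and (c) follows. $\square$

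**Lemma 4** (A spiral loop)
There are $m_0\ge5$ and $c_1>0$, depending only on $\alpha$, such that for $m\ge m_0$ and $p\ge p_{\rm lin}$ there is a loop $\xi$ in $\mathbb R^2$ with the following properties.

(a) $\Delta_{kl}(\xi)\ge0$ for $k,l\in\mathcal I_1\cup\mathcal I_2$. The inequality is strict, except possibly when one index is in $\mathcal I_1\setminus\{p\}$ and the other is in $\mathcal I_2$.

(b) $\Delta_{kl}(\xi)\ge-1/500$ for $k\in\{p+1,p+2\}$ and $l\neq N$.

(c) $\Delta_{Nl}(\xi)\ge c_1r^m$ for all $l\ne N$.

*Proof*
Take $\mu$, $\omega$ and $z_0$ from Example 2, and set

$$\kappa=\min\Big\{\frac1{2000},\frac{(\rho-1)^2}{2\rho^2}\Big\},\qquad \delta=\frac{\kappa}{12},\qquad F(\xi)=\frac{\kappa\,\xi}{1+|\xi|}.$$

The map $F$ is strictly monotone, being the gradient of the strictly convex function $\kappa(|\xi|-\log(1+|\xi|))$. Hence $T_0(\xi)=\mathrm i\omega\xi+F(\xi)$ is continuous and monotone, and so it is maximal monotone.

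Start with $\xi^{p+1}=\delta$ and $\xi^{p+2}=\delta\mu$. Generate $\xi^{p+3},\dots,\xi^{N-1}$ by inertial steps with the resolvent $(I+T_0)^{-1}$. Generate $\xi^N$ by an inertial step in which the resolvent is division by $1+\kappa+\mathrm i\omega$. Finally, put $\xi^0=\xi^N$ and generate $\xi^1,\dots,\xi^p$ by plain steps with $(I+T_0)^{-1}$.

Write the residuals of this loop as $g^k=\mathrm i\omega\xi^k+d^k$. Then

$$\Delta_{kl}(\xi)=\langle\xi^k-\xi^l,d^k-d^l\rangle,\qquad d^k=F(\xi^k)\ \text{ for }k\in\mathcal I_1\cup\mathcal I_2,\qquad d^N=\kappa\xi^N. \tag{19}$$

We first estimate $R=|\xi^N|$. Let $\mu_k=\xi^k/\xi^{k-1}$, so that $\mu_{p+2}=\mu$. For $p+3\le k\le N$,

$$(1+\sigma_k+\mathrm i\omega)\mu_k=1+\alpha-\alpha/\mu_{k-1},$$

where $\sigma_k=\kappa/(1+|\xi^k|)$ for $k<N$ and $\sigma_N=\kappa$. Comparison with (11) shows that, whenever $|\mu_{k-1}|\ge1$,

$$|\mu_k-\mu|\le|\mu_{k-1}-\mu|/\rho+\rho\sigma_k. \tag{20}$$

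By induction and the choice of $\kappa$, we have $|\mu_k-\mu|\le(\rho-1)/2$. In particular, the ratios are well defined and $|\mu_k|\ge\rho_1:=(\rho+1)/2>1$.

It follows that $|\xi^k|\ge\delta\rho_1^{k-p-1}$ for $p<k\le N$, so $\sum_{k=p+3}^N\sigma_k\le\kappa+12/(\rho_1-1)$. Summing (20), we obtain $\sum_k|\mu_k-\mu|\le C_1$, where $C_1$ depends only on $\alpha$. Since $\big|\log|\mu_k|-\log\rho\big|\le|\mu_k-\mu|$,

$$e^{-C_1}\delta\rho^{m-1}\le R\le e^{C_1}\delta\rho^{m-1}. \tag{21}$$

In the plain steps, $0<|\xi^k|\le|z_0|\,|\xi^{k-1}|$. By (12) and (21), we can choose $m_0$ so that $|\xi^{p-1}|\le\delta$ whenever $m\ge m_0$ and $p\ge p_{\rm lin}$. The four points $\xi^{p-1},\dots,\xi^{p+2}$ then have modulus at most $2\delta$. Since $|1+\mathrm i\omega|\le3$ by (11), we get $|d^{p+1}|,|d^{p+2}|\le12\delta=\kappa$. Thus

$$|d^l|\le\kappa\quad\text{and}\quad|\xi^l|\le\eta R\qquad\text{for } l\in\{1,\dots,N-1,*\}, \tag{22}$$

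where $\eta=\max\{|z_0|,1/\rho_1\}<1$.

(a) By (19), the product is nonnegative, and it is positive if $\xi^k\neq\xi^l$. The moduli $|\xi^k|$ strictly decrease along $1,\dots,p$ and strictly increase along $*,p,p+3,\dots,N-1$. This covers all the required pairs.

(b) If $l\in\mathcal I_1\cup\mathcal I_2$, then $\langle\xi^l,d^l\rangle\ge\kappa(|\xi^l|-1)$. Using (22) and $|\xi^k|\le1$, we obtain

$$\Delta_{kl}(\xi)\ge\kappa(|\xi^l|-1)-\kappa|\xi^l|-2\kappa=-3\kappa.$$

If $\{k,l\}=\{p+1,p+2\}$, then $\Delta_{kl}(\xi)\ge-4\kappa$. Both bounds are at least $-1/500$.

(c) By (19) and (22), $\Delta_{Nl}(\xi)\ge\kappa(1-\eta)R^2-2\kappa R$. The assertion follows from (21), after increasing $m_0$ if necessary. $\square$

**Theorem 3** (Nonconvergence)
There is a constant $c>0$, depending only on $\alpha$, such that the following statements hold for all $p,m\ge1$.

(i) If $p\le cr^m$, there are a Lipschitz continuous, strongly monotone operator $T$ on $\mathbb R^{p+2}$ with $T(0)=0$ and a point $x^0$ from which the block iPPM does not converge.

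(ii) If $p\le cr^{m/2}$, such an operator and point exist in $\mathbb R^3$.

In both cases, if also $p\ge p_{\rm lin}$, the iterates can be chosen to be nonconstant and periodic.

*Proof*
Choose $c\in(0,1)$ with $48c<c_1$ and $cr^{m_0}<1$. Either hypothesis then forces $m>m_0$. If $p<p_{\rm lin}$, use Theorem 1(ii), with the identity operator on the extra coordinates.

Suppose that $p\ge p_{\rm lin}$. Take $\xi$ from Lemma 4. Take $\zeta$ from Lemma 3, in $\mathbb R^p$ for (i) and in $\mathbb R$ for (ii). In either case, $4\|\zeta^0\|^2<c_1r^m$. Let $x^k=(\zeta^k,\xi^k)$, and denote the residuals of this loop by $g^k$. Adding the corresponding parts of the two lemmas gives

$$\Delta_{kl}(x)=\Delta_{kl}(\zeta)+\Delta_{kl}(\xi)>0\qquad\text{for all distinct }k,l\in\{1,\dots,N,*\}.$$

We now use Minty's change of variables [14]. Since

$$\|(x^k+g^k)-(x^l+g^l)\|^2-\|(x^k-g^k)-(x^l-g^l)\|^2=4\Delta_{kl}(x)>0,$$

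the rule $S(x^k+g^k)=x^k-g^k$ defines a map on a finite set with a Lipschitz constant $\vartheta<1$. Kirszbraun's theorem [10] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $S$ in this way. Then $I+S$ is a bijection with a Lipschitz inverse, so

$$\lambda T\Big(\frac{y+S(y)}2\Big)=\frac{y-S(y)}2$$

defines a single-valued Lipschitz operator $T$ on the whole space. If $x$ and $x'$ correspond to $y$ and $y'$, then

$$\lambda\langle x-x',T(x)-T(x')\rangle\ge\frac{1-\vartheta^2}{4}\|y-y'\|^2\ge\frac{1-\vartheta^2}{4}\|x-x'\|^2.$$

Thus $T$ is strongly monotone, and it is maximal because it is continuous.

By construction, $T(0)=0$ and $\lambda T(x^k)=g^k$ for $1\le k\le N$. The block iPPM started at $x^0$ therefore produces $x^1,\dots,x^N$. Since $x^N=x^0$ and each period begins with a plain step, the iterates are $N$-periodic. They are nonconstant because $\zeta^0\ne\zeta^p$. $\square$

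**Corollary 1** (Cost of $m$ consecutive inertial steps)
Fix $\alpha\in(1/3,1]$ and $\lambda>0$.

(i) Let $p^*(m)$ be the least $p\ge1$ for which the block iPPM converges for every solvable problem (1), in every dimension and from every initial point. Then

$$cr^m<p^*(m)\le\lceil2C_0r^m\rceil.$$

(ii) For every $\varepsilon>0$ there are $p$ and $m$ with $m/(p+m)<\varepsilon$ such that the block iPPM converges for all linear monotone operators, but has a nonconstant periodic orbit for some Lipschitz continuous, strongly monotone operator on $\mathbb R^3$.

*Proof*
Part (i) combines Theorems 2 and 3(i). For (ii), take $p=\lfloor cr^{m/2}\rfloor$ with $m$ large. Then $m/(p+m)<\varepsilon$, and $p\ge p_{\rm lin}$ by Theorem 1(iii). Now apply Theorems 1(i) and 3(ii). $\square$

## 5. Concluding remarks

The alternating method of Mu and Peng converges with inertia in half of its steps. We have shown that, for any stepsize in $(1/3,1]$, an arbitrarily small proportion of inertial steps can destroy convergence when these steps are grouped together. With a fixed proximal parameter and unrestricted dimension, $m$ consecutive inertial steps cost on the order of $r^m$ plain steps. Testing the schedule on linear operators suggests only a polynomial cost.

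Two questions remain open. Our constants are far apart, and we do not know whether $p^*(m)/r^m$ has a limit. Also, the sharp lower bound uses a dimension that grows with $m$. In a fixed dimension $n\ge3$, our results place the threshold between constant multiples of $r^{m/2}$ and $r^m$, and its dependence on $n$ is still to be determined.
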